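# The Minimum Energy of Online Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lowering the precision of an online learner lowers its energy consumption. We determine the floor that Landauer's principle places under all such savings. Consider streams in $N$ dimensions that are linearly separable with a small margin $\rho$. For any fixed error rate below $1/2$ and every sufficiently long horizon, the minimum energy of learning is
$$\Theta\!\left(N^2\ln\left(1+\frac1{N^2\rho^2}\right)\right)$$
thermal units. The lower bound allows any classical algorithm, precision and memory size, and does not charge for the data. At $\rho=1/N$ the energy is quadratic in $N$, although $O(N\log N)$ bits of memory suffice. A subsampled fixed-point version of stochastic gradient descent (SGD) attains the bound when $N\ge1/\rho$, and a fixed-point ellipsoid method attains it otherwise. For $N\ge1/\rho^2$ we also determine the dependence on the error rate.

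## 1 Introduction

A device that learns while it operates must pay for training from its own energy supply. Sakr, Patil, Zhang, Kim and Shanbhag [1] studied this cost for a support vector machine (SVM) trained by SGD. They derived sufficient precisions for the data, the classifier and the update, and estimated a $5.3\times$ energy saving on a particular CMOS architecture. How far could a better architecture, number format or algorithm take this saving? Is the final cost set by the number of bits in the weights? Can it be reduced by learning slowly?

Landauer's principle [2] gives a way to ask these questions without fixing a technology. Discarding information produces heat, whereas reversible computation can in principle be free [3]. If the input can be reread, any computation can be made reversible in essentially the same space [4]. An online learner cannot reread its input, and we show that this has a large cost.

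Several works relate learning to heat. Goldt and Seifert [5] bound the information a network acquires by its thermodynamic cost. Still et al. [6] bound dissipation below by the nonpredictive information that a given system holds. D'Ambrosia et al. [7] compute the Landauer costs of exact and SGD methods for one-parameter regression, including erasure of the data. Hasegawa [8] derives error–cost trade-offs for Markov classifiers. In our problem, charging only for the learner's final knowledge or memory size cannot give more than $O(N\log(N/\rho))$, because a fixed-point perceptron fits in that many bits.

Superlinear memory bounds are known when the number of oracle queries is limited [9, 10], or when one pass must produce a separator of the whole dataset [11]. We impose neither requirement. To our knowledge, no superlinear energy bound was known for online linear classification.

### 1.1 Contributions

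We prove an energy lower bound for all online learners and match it up to constants, jointly in the dimension and the margin. The bound persists however long the learner is given. The reason is that a successful learner must repeatedly acquire information about the input distribution, and that information later becomes obsolete.

Our entropy accounting follows the idea of [6] and resembles Nayak's argument for quantum automata [12]. The main new step is to force every successful learner to hold a large amount of obsolete information. We do this with random nested subspaces and Busemann's intersection inequality. Random hyperplane sections were used for communication lower bounds by Klartag and Regev [13].

Section 2 defines the model. Section 3 states the results, and Section 4 applies them to fixed-point designs. Section 5 concludes, and Section 6 contains the proofs.

## 2 Background

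### 2.1 Online classification and SGD

A stream consists of examples $(x_t,y_t)$, $1\le t\le T$, with $x_t\in\mathbb R^N$, $\|x_t\|\le1$ and $y_t\in\{\pm1\}$. It has *margin* $\rho\in(0,1]$ if some unit vector $w^*$ satisfies $y_t\langle w^*,x_t\rangle\ge\rho$ for all $t$. A bias can be treated as an extra coordinate. The stream is fixed in advance, and the learner predicts each label before seeing it.

With unit step size and no weight decay, the SVM-SGD update of [1] is
$$w\leftarrow w+y_tx_t\quad\text{if }y_t\langle w,x_t\rangle\le1.\tag{1}$$

### 2.2 Energy model

A *learner* has a finite state set of any size, which includes everything it keeps between rounds. It starts blank and prepares a possibly random initial state. In round $t$, from state $s$, it predicts a sign with mean $f_t(s,x_t)\in[-1,1]$. It then changes state by a Markov kernel determined by $(t,x_t,y_t)$. After round $T$ it resets to blank. These rules are arbitrary Borel functions and may depend on all problem parameters.

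We measure heat in units of Boltzmann's constant times the temperature, and entropy in nats. Each operation $K$, including preparation and reset, has a heat function $q$, where $q(s)$ is the expected heat released from state $s$. The only constraint is Landauer's inequality [14]:
$$\sum_s p(s)q(s)\ge H(p)-H(pK)\quad\text{for every distribution }p.\tag{2}$$
The heat function of an update may depend on $(t,x_t,y_t)$. Thus permutations are free, erasing a bit can be done for $\ln2$, and randomizing a register can have negative cost. We charge nothing for the clock, the predictions, or storing and discarding the examples. Over the complete cycle, the heat released equals the energy supplied.

For $0<\epsilon<1/2$, consider learners that make at most $\epsilon T$ expected mistakes on every stream of margin $\rho$. Let $E^*=E^*(N,\rho,\epsilon,T)$ be the infimum of their worst-case expected total heat on such streams.

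Our constructions use coin flips and two kinds of operation. Preparing a distribution $\pi_0$ costs $-H(\pi_0)$. A deterministic map $g$ may have any heat function satisfying
$$\sum_{s:\,g(s)=s'}e^{-q(s)}\le1\quad\text{for all }s'.\tag{3}$$
Gibbs' inequality shows that (3) implies (2). Both kinds of operation are realizable in the idealized quasistatic limit [14, 15].

### 2.3 Two inequalities

The Donsker–Varadhan inequality states that $D(P\|Q)\ge\mathbb E_P\psi-\ln\mathbb E_Qe^\psi$ for bounded $\psi$.

Let $\kappa_d$ be the volume of the unit ball in $\mathbb R^d$, where $d\ge2$, and let $V$ be a uniformly random hyperplane through the origin. Busemann's intersection inequality [16], in its form for bounded Borel sets $K\subset\mathbb R^d$ [17], states that
$$\mathbb E\left(\frac{\operatorname{vol}_{d-1}(K\cap V)}{\kappa_{d-1}}\right)^{d}\le\left(\frac{\operatorname{vol}_d K}{\kappa_d}\right)^{d-1}.\tag{4}$$

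## 3 Energy Analysis

### 3.1 Lower bounds

**Theorem 3.1** (Dimension Bound). *Let $\delta=1/2-\epsilon$ and $c_0=\delta^4/3072$. For every integer $k$ with $1\le k\le\min\{(N-1)/2,\ \delta T,\ c_0/\rho\}$,*
$$E^*\ge\frac{\delta^2k^2}{8}\left\lfloor\log_2\frac{2c_0}{k\rho}\right\rfloor .$$

In the proof, the target stays fixed while the inputs come from a subspace that gains one dimension at each of $k$ random times. Just before an enlargement, the learner predicts well on the old subspace but cannot yet do so on the new one. Together with the target, its state therefore reveals where the old subspace lies inside the new one. This amounts to $\Omega(k)$ nats for each bit of prediction precision. Later examples carry none of this information, so they cannot help to remove it reversibly.

**Theorem 3.2** (Accuracy Bound). *For every integer $1\le d\le T$ with $d+1\le\min\{N,\rho^{-2}\}$,*
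$$E^*\ge\frac d4\ln\frac1{22\epsilon}.$$

Here the obsolete information is the time at which each feature first appeared.

### 3.2 Matching learners

**Theorem 3.3** (SGD). *If $T\ge28/(\epsilon\rho^2)$, then in every dimension*
$$E^*\le112\,\rho^{-2}\ln(2/\epsilon).$$

The learner applies (1) in randomly selected rounds. Given the example, fixed-point addition is reversible, so only the decision to update must be erased. A random initialization makes the net cost of the weight register independent of its length.

**Theorem 3.4** (Ellipsoid Method). *Let $D=2+2/(N\rho)$. There is a universal constant $C$ such that, if $T\ge CN^2\ln(D)/\epsilon$, then*
$$E^*\le CN^2\ln(D)\ln(2/\epsilon).$$

Together, these theorems determine the minimum energy.

**Corollary 3.4.1.** *Put $\Psi=N^2\ln(1+(N\rho)^{-2})$.*

*(a) For each $\epsilon\in(0,1/2)$ there are $c_\epsilon,C_\epsilon>0$ such that*
$$c_\epsilon\Psi\le E^*\le C_\epsilon\Psi$$
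*whenever $N\ge3$, $\rho\le c_\epsilon$ and $T\ge C_\epsilon\Psi$.*

*(b) Suppose that $\rho$ is below a universal constant, $N\ge\rho^{-2}$, $\epsilon\le1/4$ and $T\ge28/(\epsilon\rho^2)$. Then $E^*=\Theta(\rho^{-2}\ln(1/\epsilon))$, with universal constants.*

## 4 Consequences for Fixed-Point Designs

### 4.1 Precision

Suppose the state has $B_W$ bits per dimension. It can be reset for $NB_W\ln2$, so the worst-case heat released *before* the reset is at least $E^*-NB_W\ln2$.

Take $\rho=1/N$ and a fixed error rate. Then $B_W=O(\log N)$ suffices, yet training releases $\Omega(N^2)$ heat. This is the cost of erasing the entire weight register $\Omega(N/\log N)$ times.

### 4.2 Choice of algorithm

Ordinary bit erasures already attain the bound over a wide range. Start (1) from zero, with the input rounding and subsampling of Section 6.4. The perceptron argument [18] gives at most $12/\rho^2$ updates and $O(\log(N/\rho))$ bits per weight. Erasing one bit per sampled round, and the register at the end, costs
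$$O\big(1/(\epsilon\rho^2)+N\log(N/\rho)\big).$$
For fixed $\epsilon$, this is optimal when $1/\rho\le N\le\rho^{-2}/\log(1/\rho)$. In that range, replacing the SVM-SGD update by any other algorithm improves the energy floor by at most a constant factor.

## 5 Conclusion

At a fixed error rate, the minimum energy of online linear classification is of order $\rho^{-2}$ when $N\ge1/\rho$, and of order $N^2\ln(2/(N\rho))$ otherwise. It can be nearly the square of the memory needed.

These are thermodynamic limits with unoptimized constants, and they do not predict the consumption of present CMOS circuits. Our hard streams have a fixed target but a changing input distribution. We do not determine the cost for identically distributed examples, or the sharp dependence on $\epsilon$ when $N<\rho^{-2}$.

## 6 Supplementary Section

### 6.1 The cost of obsolete information

Divide the rounds into fixed consecutive segments $0,\dots,k$, some of which may be empty. Let $X_j$ denote the examples in segment $j$, and $S_j$ the state at its start.

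**Lemma 6.1.** *Suppose a random stream and variables $F_0,\dots,F_k$ are generated independently of the learner's randomness. Suppose that, for $j\ge1$, $F_j$ is a function of $F_{j-1}$ and $X_j$ is independent of the earlier examples given $F_j$. Then the expected total heat is at least*
$$\sum_{j=1}^kI(S_j;F_{j-1}\mid F_j).$$

*Proof.* Include preparation in segment $0$ and reset in segment $k$, so that $S_0$ and $S_{k+1}$ are blank. Given $(F_j,X_j)$, segment $j$ applies a fixed sequence of kernels. By (2), its expected heat is at least
$$H(S_j\mid F_j,X_j)-H(S_{j+1}\mid F_j,X_j)\ge H(S_j\mid F_j)-H(S_{j+1}\mid F_j).$$
Here we used conditional independence in the first term, and the fact that conditioning reduces entropy in the second. Summing gives $\sum_{j=1}^k[H(S_j\mid F_j)-H(S_j\mid F_{j-1})]$, which is the stated sum. ∎

### 6.2 Proof of Theorem 3.1

For a subspace $V$, let $\psi[V]$ denote the average of $\psi$ over the unit sphere of $V$.

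**Lemma 6.2.** *Let $V$ be a uniform hyperplane in $\mathbb R^d$, $d\ge2$, and let $S$ be a finitely valued random variable. For any bounded Borel functions $\psi_s$ on the sphere,*
$$I(S;V)\ge(d-1)\left(\mathbb E\,\psi_S[V]-\ln\mathbb E\,e^{\psi_S(Z)}\right),$$
*where $Z$ is uniform on the sphere and independent of $(S,V)$.*

*Proof.* Apply (4) to $K=\{rz:\|z\|=1,\ 0\le r\le e^{\psi_s(z)/d}\}$. In polar coordinates, $\operatorname{vol}_dK/\kappa_d=\mathbb Ee^{\psi_s(Z)}$. Jensen's inequality gives $\operatorname{vol}_{d-1}(K\cap V)/\kappa_{d-1}\ge e^{(d-1)\psi_s[V]/d}$. Hence, for each fixed $s$,
$$\mathbb E\,e^{(d-1)\psi_s[V]}\le\big(\mathbb Ee^{\psi_s(Z)}\big)^{d-1}.$$
Apply Donsker–Varadhan to the law of $V$ given $S=s$, relative to the uniform law. Then average over $s$ and use concavity of the logarithm. ∎

Set
$$L=\lfloor\log_2(2c_0/(k\rho))\rfloor\ge1,\qquad\Lambda=3\rho\,2^L\le\frac{\delta^4}{512k}.$$
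For independent uniform signs $b_1,\dots,b_L$, put $\xi_\ell=\Lambda\sum_{i=\ell}^Lb_i2^{-i}$. Then $|\xi_\ell|\le\Lambda$ and $b_\ell\xi_\ell\ge3\rho$.

The next lemma says that these signs are hard to predict from $a+\xi_\ell$ when $a$ is uncertain.

**Lemma 6.3.** *For Borel $\phi:\mathbb R\to[-1,1]$, let $\Gamma_\phi(a)=\mathbb E_b\sum_{\ell=1}^Lb_\ell\,\phi(a+\xi_\ell)$. If $a$ has a bounded unimodal density $p$, then for every $\lambda>0$,*
$$\mathbb E\,e^{\lambda\Gamma_\phi(a)}\le e^{\lambda^2L}\left(1+\sqrt{2\Lambda\|p\|_\infty}\right).$$

*Proof.* Let $\bar p(u)=\sup_{|h|\le\Lambda}p(u+h)$. Unimodality gives $\int\bar p=1+2\Lambda\|p\|_\infty$. By Jensen's inequality and the substitution $u=a+\xi_1$,
$$\mathbb Ee^{2\lambda\Gamma_\phi(a)}\le\int\bar p(u)\,\mathbb E_b\exp\Big(2\lambda\sum_\ell b_\ell\,\phi\big(u-\Lambda\textstyle\sum_{i<\ell}b_i2^{-i}\big)\Big)\,du.$$
The coefficient of $b_\ell$ depends only on earlier signs. Averaging over $b_L,\dots,b_1$ in turn bounds the inner expectation by $(\cosh2\lambda)^L\le e^{2\lambda^2L}$. Cauchy–Schwarz and $\sqrt{1+x}\le1+\sqrt x$ finish the proof. ∎

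**The stream.** Let $n=2k$, and draw $\theta$ uniformly from the unit ball of $\mathbb R^n$. Independently, set $V_k=\mathbb R^n$ and successively choose $V_{j-1}$ as a uniform hyperplane of $V_j$. Thus $\dim V_j=k+j$ for $0\le j\le k$.

To generate an example of *type* $j$, draw a uniform unit vector $z\in V_j$, a uniform $\ell\in\{1,\dots,L\}$ and fresh signs $b$. Output
$$x=\tfrac12\big(z,\ \langle\theta,z\rangle+\xi_\ell\big),\qquad y=b_\ell,$$
padding $x$ with zeros to dimension $N$. Then $\|x\|\le1$. The unit vector proportional to $(-\theta,1)$ has margin at least $3\rho/(2\sqrt2)\ge\rho$ on every such example.

Given a set $\mathcal C\subset\{1,\dots,T\}$ of at most $k$ change times, round $t$ uses a fresh example of type $|\mathcal C\cap[1,t]|$. The hard stream uses a uniformly random $k$-set $\mathcal C=\{\tau_1<\dots<\tau_k\}$.

Let $S_j$ be the state just before round $\tau_j$. Define
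$$a_j(\mathcal C)=\mathbb E\big[y\,f_{\tau_j}(S_j,x)\mid\mathcal C\big],$$
where $(x,y)$ is a fresh example of the *old* type $j-1$.

**Step 1: the learner predicts the old type well.** Draw a uniform $(k-1)$-set $\mathcal C'$ and a uniform round $t\notin\mathcal C'$. On the stream generated from $\mathcal C'$, the probability of a mistake in round $t$ is at most
$$\frac{\epsilon T}{T-k+1}\le\frac\epsilon{1-\delta}.$$
The set $\mathcal C=\mathcal C'\cup\{t\}$ is a uniform $k$-set, and $t=\tau_J$ for an independent uniform index $J$. The streams generated from $\mathcal C$ and $\mathcal C'$ have the same types before round $t$. In the latter stream, round $t$ has type $J-1$. Therefore
$$\frac1k\sum_{j=1}^k\mathbb E\,a_j(\mathcal C)\ge1-\frac{2\epsilon}{1-\delta}\ge\delta.\tag{5}$$

**Step 2: it cannot yet predict the new type.** Fix $\mathcal C$ and $j$, and put $\lambda=\delta/2$. Define
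$$\phi_z(u)=f_{\tau_j}\big(S_j,\tfrac12(z,u)\big),\qquad\psi(z)=\lambda\,\Gamma_{\phi_z}(\langle\theta,z\rangle),$$
where $f$ is extended by zero outside the unit ball. The function $\psi$ is determined by $(S_j,\theta)$, and
$$\mathbb E\,\psi[V_{j-1}]=\lambda La_j(\mathcal C).\tag{6}$$

Let $Z$ be a fresh uniform unit vector in $V_j$, and let $v$ be a unit normal to $V_{j-1}$ within $V_j$. Condition on all the subspaces, on $Z$, on $S_j$, and on the projection of $\theta$ onto $V_{j-1}$. Earlier examples depend on $\theta$ only through that projection, so the remaining component of $\theta$ is still uniform in a centered ball.

It follows that $\langle\theta,v\rangle$ has a symmetric unimodal conditional density. Call its maximum $p_0$. Then $\langle\theta,Z\rangle$ has a unimodal conditional density with maximum $p_0/|\langle Z,v\rangle|$.

Every conditional density of $\langle\theta,v\rangle$ peaks at zero, so $\mathbb Ep_0$ is its unconditional density there:
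$$\mathbb Ep_0=\frac{\kappa_{n-1}}{\kappa_n}\le\sqrt{\frac{n+1}{2\pi}}\le\frac{\sqrt n}2.$$
The variable $\langle Z,v\rangle$ is independent of $p_0$. As a coordinate of a uniform unit vector in dimension at most $n$, it satisfies $\Pr(|\langle Z,v\rangle|\le h)\le h\sqrt n$. Hence $\mathbb E|\langle Z,v\rangle|^{-1/2}\le2n^{1/4}$. Lemma 6.3 now gives
$$\ln\mathbb Ee^{\psi(Z)}\le\lambda^2L+2\sqrt{\Lambda n}\le\lambda^2L+\delta^2/8.\tag{7}$$

**Step 3: summing the heat.** Keep $\mathcal C$ fixed. Let segment $j$ consist of the rounds of type $j$, and put $F_j=(\theta,V_j,\dots,V_k)$. These variables satisfy the hypotheses of Lemma 6.1.

Given $F_j$, the subspace $V_{j-1}$ is a uniform hyperplane of $V_j$. Apply Lemma 6.2 conditionally on $F_j$, and average using concavity of the logarithm. Equations (6) and (7) give
$$I(S_j;F_{j-1}\mid F_j)\ge k\left(\lambda La_j(\mathcal C)-\lambda^2L-\delta^2/8\right).$$
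We replaced $\dim V_j-1$ by $k$. This is valid when the bracket is nonnegative because $\dim V_j-1\ge k$, and otherwise because information is nonnegative.

Sum over $j$, average over $\mathcal C$ and use (5). The expected heat is at least
$$k^2\left(\delta^2L/4-\delta^2/8\right)\ge\delta^2k^2L/8.$$
The worst-case heat is at least this average. ∎

### 6.3 Proof of Theorem 3.2

Lemma 6.1 shows that $E^*\ge0$, so assume $\epsilon\le1/22$. Draw uniform signs $b_0,\dots,b_d$ and a uniform $d$-set $\mathcal C\subset\{1,\dots,T\}$. Put $j_t=|\mathcal C\cap[1,t]|$. Round $t$ presents $(e_{j_t},b_{j_t})$, where $e_0,\dots,e_d$ are orthonormal. The margin is $(d+1)^{-1/2}\ge\rho$.

Apply Lemma 6.1 with an empty segment $0$, one segment per round, and $F_t=(b,j_t,\dots,j_T)$. Let $c_t$ indicate that $t\in\mathcal C$, and let $\chi_t$ indicate a mistake in round $t$.

When $c_t=1$ the label is new, so $\mathbb E[c_t\chi_t]=d/(2T)$. For $t>T/2$ we also have $\Pr(c_t=1\mid F_t)=j_t/t\le2d/T$. For these $t$ and any $\lambda\ge0$, data processing and Donsker–Varadhan with test function $\lambda c_t\chi_t$ give
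$$I(S_t;F_{t-1}\mid F_t)\ge I(\chi_t;c_t\mid F_t)\ge\frac{\lambda d}{2T}-e^\lambda\,\frac{2d}T\,\mathbb E\chi_t.$$
Summing over $t>T/2$ bounds the heat below by $\lambda d/4-2d\epsilon e^\lambda$. Take $\lambda=\ln(1/(8\epsilon))$ and use $8e<22$. ∎

### 6.4 Proof of Theorem 3.3

Both constructions first round each input coordinate toward zero, on a dyadic grid of step at most $\rho/(2\sqrt N)$. As in the geometric bound of [1], the rounded input $\hat x$ keeps half the margin. Writing $z=y\hat x$, we have $\|z\|\le1$ and $\langle w^*,z\rangle\ge\rho/2$. Both learners predict $\operatorname{sign}\langle w,\hat x\rangle$.

We use the subsampling idea of label-efficient learning [19].

**Lemma 6.4.** *Suppose each example specifies a set of active states, and that mistakes occur only in active states. Suppose the update is at most $r$-to-one on active states and fixes all others. Execute it independently in each round with probability $p=M/(\epsilon T)\le1$.*

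*If the expected number of executed active updates is at most $M$, then the expected number of mistakes is at most $\epsilon T$. The rounds can be implemented with expected heat at most $M\ln(r/\epsilon)+2M$.*

*Proof.* Each coin is independent of the current state. The expected number of active rounds is therefore at most $M/p=\epsilon T$.

Set $q=\ln(r/\epsilon)$ on active states and $q=-\ln(1-\epsilon)\le2\epsilon$ elsewhere. This satisfies (3). By concavity of entropy, $pq$ satisfies (2) for the subsampled update. Its expected total is at most $M\ln(r/\epsilon)+2\epsilon pT$. ∎

**Initialization.** The accounting here is that of bits-back coding [20]. On a grid refining the input grid, let $\pi(w)\propto\epsilon^{\|w\|^2}$. Draw $w_0$ from $\pi_0$, which is $\pi$ conditioned on a finite box of mass at least $1/2$.

The corresponding continuous Gaussian has coordinate variance $\sigma^2=1/(2\ln(1/\epsilon))<1$. Under that Gaussian,
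$$\mathbb E\big(|\langle w_0,z\rangle|-1\big)_+\le\int_1^\infty e^{-h^2/(2\sigma^2)}\,dh\le\sigma^2\epsilon<\epsilon.$$
There are finitely many rounded inputs. For a sufficiently fine grid and large box, this expectation is thus at most $\epsilon$ under $\pi_0$ for all of them.

Take as the state set a grid box large enough for $T$ further updates. Call $w$ active if $\langle w,z\rangle\le1$ and $w+z$ lies in that box. The second condition always holds during a run. Use the update $w\leftarrow w+z$ in Lemma 6.4, with $r=1$ and $M=28/\rho^2$.

**Number of updates.** Let $m$ be the number of executed active updates. Each increases $\langle w-w_0,w^*\rangle$ by at least $\rho/2$. Each increases $\|w-w_0\|^2$ by at most $5+2(|\langle w_0,z\rangle|-1)_+$. Bounding the last term by its sum over all sampled rounds gives
$$\frac{\rho^2}4(\mathbb Em)^2\le\mathbb E\|w_T-w_0\|^2\le5\,\mathbb Em+2\epsilon pT=5\,\mathbb Em+2M.$$
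Since $M\rho^2/4=7$, it follows that $\mathbb Em\le M$.

**Heat.** Reset with $q(w)=-\ln\pi(w)$, which satisfies (3). An active update increases $\|w\|^2$ by at most $3$. Preparation and reset together therefore cost
$$\mathbb E\ln\frac{\pi_0(w_0)}{\pi(w_T)}\le\ln2+3M\ln(1/\epsilon).$$
Adding the heat from Lemma 6.4 gives at most $4M\ln(2/\epsilon)$. ∎

### 6.5 Proof of Theorem 3.4

Ellipsoid methods are a standard way to learn halfspaces [21]. We need a version whose updates have few preimages and whose state can be reset cheaply.

Choose powers of two $\beta$ and $\Delta$, each as large as possible subject to
$$\beta\le\frac1{40N},\qquad\Delta\le\frac{\beta^2}{16N^{3/2}D^2}.$$
Put $M=20N\ln(D)/\beta$ and $R_m^2=2(1+2\beta^2)^m$.

A state is a triple $(w,A,m)$, with $w\in\Delta\mathbb Z^N$, $A$ a symmetric matrix on a sufficiently fine dyadic grid, and $m$ an integer. We require
$$\|w\|\le2D,\qquad A\succeq I,\qquad\operatorname{tr}A^{1/2}\le ND^2,\qquad0\le m\le M.\tag{8}$$
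Initially $w=0$, $m=0$, and $A$ is uniform among grid matrices with $I\preceq A\preceq2I$.

Suppose $z\ne0$ and $\langle w,z\rangle\le0$. Choose the integer $h\ge0$ for which $u=2^hz$ satisfies $c:=u^TA^{-1}u\in(1/4,1]$. The update is
$$w'=w+\operatorname{round}_\Delta(\beta R_mA^{-1}u),\qquad A'=A+\beta uu^T,\qquad m'=m+1.$$
The matrix addition is exact on a fine enough grid. Call the state active if the update is defined and its result satisfies (8).

**Preimages.** We have $u^T(A')^{-1}u=c/(1+\beta c)\in(1/5,1]$. Given $A'$ and $z$, this leaves at most two values of $h$. Each determines $A$, $m$ and then $w$. Hence $r=2$.

**Number of updates.** Index the states by the number of executed updates. Put
$$\Phi_m=(w_m-w^*)^TA_m(w_m-w^*),\qquad\mu_m=\langle u_m,w^*-w_m\rangle\ge\rho\|u_m\|/2.$$
We prove by induction that
$$\Phi_m+\beta\sum_{i<m}\mu_i\le R_m^2.\tag{9}$$
This holds at $m=0$.

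First we show that (9) implies (8), so that no update is ever blocked on a valid stream. By concavity of $\operatorname{tr}A^{1/2}$, an update increases this trace by at most $\frac\beta2u^TA^{-1/2}u\le\frac\beta2\|u\|$. Thus
$$\operatorname{tr}A_m^{1/2}\le\sqrt2N+R_m^2/\rho\le NDe^{2\beta^2m}.$$
Each update multiplies $\det A$ by at least $1+\beta/4$. The arithmetic–geometric mean inequality gives
$$m\beta/5\le\ln\det A_m\le2N\ln D+4N\beta^2m.$$
Since $4N\beta\le1/10$, we obtain $m\le M$ and $e^{2\beta^2m}\le D$. The trace bound in (8) follows, as does $\|w_m\|\le1+R_m\le2D$.

For the inductive step, drop the subscripts and write $\eta=\beta R$. Cauchy–Schwarz gives $\mu\le\sqrt{c\Phi}\le R$. Before rounding, the new potential is
$$\Phi-2\eta\mu+\eta^2c+\beta(\mu-\eta c)^2\le\Phi-\beta R\mu+(1+\beta)\beta^2R^2\le2R^2.$$
Because $A'\preceq2A$, the rounding error has $A'$-norm at most $2ND^2\sqrt N\Delta\le\beta^2/8$. It therefore adds at most $\beta^2R^2/2$ to the potential. Hence $\Phi'\le\Phi-\beta\mu+2\beta^2R^2$, which proves (9) at $m+1$.

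Lemma 6.4 now gives the required error rate, with heat $O(N^2\ln(D)\ln(2/\epsilon))$ during the rounds.

**Preparation and reset.** Using a constant heat function for the reset, their combined cost is the logarithm of the ratio of the number of states to the number of initial states. The choices of $w$ and $m$ contribute $O(N\ln(ND))$.

As the matrix grid is refined, the ratio of matrix counts tends to a ratio of volumes. By scaling and translation, that ratio is at most $D^{2N(N+1)}\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal K_0$, where
$$\mathcal K=\{A\succeq0:\operatorname{tr}A^{1/2}\le N\},\qquad\mathcal K_0=\{0\preceq A\preceq I\}.$$
By the Weyl integration formula, each volume is a common constant times the integral of $\prod_{i<j}|\lambda_i-\lambda_j|$ over the allowed eigenvalues.

For $\mathcal K$, each eigenvalue lies in $[0,N^2]$ and
$$\prod_{i<j}|\lambda_i-\lambda_j|\le\prod_i(1+\lambda_i)^{N-1}\le e^{2N\sum_i\sqrt{\lambda_i}}\le e^{2N^2}.$$
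For $\mathcal K_0$, restrict each $\lambda_i$ to $[(i-1)/N,(i-\frac12)/N]$. This region has volume $(2N)^{-N}$, and on it
$$\prod_{i<j}|\lambda_i-\lambda_j|\ge\prod_{j=1}^N\frac{(j-1)!}{(2N)^{j-1}}\ge(2e)^{-N^2}.$$
Thus $\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal K_0\le e^{O(N^2)}$. For a sufficiently fine grid, preparation and reset cost $O(N^2\ln D)$. ∎

### 6.6 Proof of Corollary 3.4.1

(a) If $N\rho\ge1$, then $\Psi=\Theta(\rho^{-2})$. Otherwise $\Psi=\Theta(N^2\ln D)$. Theorems 3.3 and 3.4 give the respective upper bounds.

For the lower bound, take $k=\lfloor\min\{N/3,c_0/\rho\}\rfloor$ in Theorem 3.1. Then $k=\Omega_\epsilon(\min\{N,1/\rho\})$, and the logarithmic factor is at least $\max\{1,\log_2(c_0/(N\rho))\}$. This gives $\Omega_\epsilon(\Psi)$ in both cases.

(b) Theorem 3.3 gives the upper bound. For $\epsilon\le1/500$, the lower bound follows from Theorem 3.2 with $d=\lfloor\rho^{-2}\rfloor-1$. For $1/500<\epsilon\le1/4$, it follows from Theorem 3.1 applied at error rate $1/4$. ∎
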